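# A Short Proof of Depth-Sensitive Margin Maximization in Non-Homogeneous Deep Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nacson, Gunasekar, Lee, Srebro and Soudry (2019) studied exponential loss minimization over a growing ball, for a sum of homogeneous models of different degrees. Their main theorem says that the rescaled minimizers approach the parameters that reach unit margin with the smallest possible shallowest block. We show in a few lines that these minimizers are asymptotically feasible and optimal, and that all their limit points solve the limit problem. The stronger claim, that their distance to the solution set always vanishes, is false, and we give polynomial counterexamples. We prove that claim whenever the rescaled path is bounded, and with no such hypothesis in the two motivating applications. The argument also proves the authors' conjecture that all unnecessary shallow networks are discarded.

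## 1 Introduction

An overparameterized classifier can fit its training data in many ways, and a norm constraint chooses among them even when it is very loose. For homogeneous models it chooses a max-margin solution. In an ensemble of networks of different depths, the deeper members produce large outputs more cheaply, so the constraint falls mainly on the shallowest member. Theorem 1 of Nacson et al. (2019) formalizes this effect, and it is the theorem we revisit.

**Margin maximization under weak regularization:** Rosset et al. (2004a,b) treated linear models, and Wei et al. (2019) treated homogeneous ones. For sums of homogeneous models, the only proof we know is the original one. It exchanges the objective and constraint of the margin problem (their Lemma 1), analyzes the resulting "margin path" (Lemma 4 and Claim 1), and transfers that analysis to the loss minimizers (Lemmas 3 and 5). Three appendices support these steps.

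**Gradient methods:** Lyu and Li (2020), Kunin et al. (2023) and Cai et al. (2025) relate the limits of gradient flow or descent to KKT points of margin problems. They treat homogeneous, quasi-homogeneous and near-homogeneous models, respectively. These results, like Theorems 2 and 3 of Nacson et al., concern a different path, which we do not study.

**Lexicographic margins:** Theorem 4 of Nacson et al. claims that, for homogeneous models, loss minimizers accumulate only at lexicographic max-margin solutions. Abernethy et al. (2024) showed that over general sets, exponential loss minimizers can miss the lexicographic maximum.

### Contributions

For sums of homogeneous models:

- We prove the limit-point form of the theorem in full, by comparing a loss minimizer with one fixed feasible point. The whole proof is Lemma 1 and Theorem 1.
- We show that the printed set-convergence form cannot be proved without a further hypothesis (Section 3.2). We prove it for bounded rescaled paths, for ReLU ensembles with an unnecessary shallowest member, and for the SVM with unregularized bias (Theorem 1 and Corollary 2).
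- We prove the conjecture on discarding several shallow networks (Corollary 1).

For homogeneous models:

- We adapt the mechanism of Abernethy et al. to show that the lexicographic claim is false (Section 4).

## 2 Preliminaries and Basic Results

All norms are Euclidean. Split $u\in\mathbb R^d$ into blocks $u_1,\dots,u_K$, and consider continuous prediction functions
$$f_n(u)=\sum_{k=1}^K f_n^{(k)}(u_k),\qquad n=1,\dots,N,$$
where $f_n^{(k)}(tz)=t^{\alpha_k}f_n^{(k)}(z)$ for $t>0$, and $0<\alpha_1<\dots<\alpha_K$. The loss and the margin are
$$\mathcal L(u)=\sum_n e^{-f_n(u)},\qquad q(u)=\min_n f_n(u).$$
For $t>0$, the dilation $D_tu=(t^{1/\alpha_1}u_1,\dots,t^{1/\alpha_K}u_K)$ satisfies
$$f_n(D_tu)=t\,f_n(u),\qquad\text{and hence}\qquad q(D_tu)=t\,q(u).\tag{1}$$

### 2.1 The Limit Problem

Define
$$\mathcal F=\{v:q(v)\ge1\},\qquad m=\inf_{v\in\mathcal F}\|v_1\|,\qquad \mathcal W=\{v\in\mathcal F:\|v_1\|=m\}.$$

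**Assumption 1.** The max-margin $\gamma=\gamma^*(\rho)=\max_{\|u\|\le\rho}q(u)$ tends to infinity with $\rho$.

By (1), this is equivalent to $\mathcal F\neq\emptyset$. We assume it throughout. Nacson et al. also assume that, for large $\rho$, the max-margin strictly increases and the minimal loss strictly decreases to zero. We do not use these conditions.

### 2.2 The Constrained Path

For each $\rho$, choose any $\theta(\rho)\in\arg\min_{\|\theta\|\le1}\mathcal L(\rho\theta)$, and write $u=\rho\theta(\rho)$. We take $\rho$ large enough that $\gamma>\log N$, and all limits are as $\rho\to\infty$. The *rescaled path* is $w=D_{1/\gamma}u$, so that
$$\theta_k(\rho)=\tfrac1\rho\,w_k\,\gamma^{1/\alpha_k}.$$
Theorem 1 of Nacson et al. asserts that $w_k=w_k^*+o(1)$ with $w^*\in\mathcal W$. In the sense of set convergence used in their proof, this means
$$\operatorname{dist}(w,\mathcal W)\to0.\tag{S}$$

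We need two inequalities.

**Lemma 1.** *For every $v\in\mathcal F$,*
$$1-\frac{\log N}{\gamma}\le q(w)\le1\qquad\text{and}\qquad\|u\|\le\|D_\gamma v\|.$$

*Proof.* Comparing $u$ with a maximizer of $q$ on the ball of radius $\rho$ gives $e^{-q(u)}\le\mathcal L(u)\le Ne^{-\gamma}$. Thus $\gamma-\log N\le q(u)\le\gamma$, and we divide by $\gamma$.

For $t>\gamma$, the point $D_tv$ has margin at least $t$, so it lies outside that ball. Hence $\|u\|\le\rho<\|D_tv\|$, and we let $t\downarrow\gamma$. ∎

## 3 Non-Homogeneous Models

### 3.1 Sums of Positively Homogeneous Functions

**Theorem 1.** *Under Assumption 1,*
$$q(w)\to1\qquad\text{and}\qquad\|w_1\|\to m.$$
*Every limit point of $w$ lies in $\mathcal W$. If $w$ stays bounded, then (S) holds.*

*Proof.* Lemma 1 gives $q(w)\to1$. Fix $v\in\mathcal F$. Then
$$m\,q(w)^{1/\alpha_1}\;\le\;\|w_1\|\;\le\;\gamma^{-1/\alpha_1}\|u\|\;\le\;\gamma^{-1/\alpha_1}\|D_\gamma v\|\;\longrightarrow\;\|v_1\|.\tag{2}$$
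The first inequality holds because $D_{1/q(w)}w\in\mathcal F$, the second because $u_1=\gamma^{1/\alpha_1}w_1$, and the third by Lemma 1. The limit holds because $1/\alpha_k<1/\alpha_1$ for $k\ge2$. Taking the infimum over $v$ gives $\|w_1\|\to m$.

By continuity, any limit point $w^*$ has $q(w^*)=1$ and $\|w_1^*\|=m$, so $w^*\in\mathcal W$. If $w$ stays bounded, every sequence $\rho_i\to\infty$ has a subsequence along which $w$ converges to such a point. This gives (S). ∎

**Connection to previous results:** The $\log N$ estimate is standard and is Lemma 3 of Nacson et al. The blockwise rescaling is also theirs. Comparison with a fixed competitor is the usual device for vanishing regularization (Attouch, 1996; Rosset et al., 2004b; Wei et al., 2019). The simplification is to apply it directly to the loss minimizer. This removes the exchange lemma, the analysis of the margin path and the transfer between paths.

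**Extension:** The proof uses only continuity and (1), and not the sum structure. It therefore covers the quasi-homogeneous models of Kunin et al. (2023) with positive rates. It also applies when $u$ maximizes the margin on the ball, since then $q(w)=1$.

**Theorem 1 implications:** Nacson et al. conjectured that the ensemble keeps discarding shallow members for as long as they are unnecessary. To prove this, it suffices to choose a competitor that omits them. Let
$$\mathcal F_j=\{v\in\mathcal F:v_1=\dots=v_{j-1}=0\},\qquad m_j=\inf_{v\in\mathcal F_j}\|v_j\|.$$

**Corollary 1.** *If $\mathcal F_j\ne\emptyset$, then $\|w_k\|=O(\gamma^{1/\alpha_j-1/\alpha_k})$ for every $k$. In particular, $w_k\to0$ for all $k<j$. Moreover, $\|w_j\|\to m_j$.*

The proof is in Appendix A. The next result gives (S) from conditions on the model alone.

**Corollary 2.** *Statement (S) holds in each of the following cases:*

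1. *$K\ge2$, $\mathcal F_2\neq\emptyset$ and $\alpha_2\ge\alpha_1+1$.*
2. *$K=2$, $\mathcal W\ne\emptyset$ and $2/\alpha_1-2/\alpha_2\le1$.*

The proof is in Appendix B. Case 1 includes every ensemble of bias-free ReLU networks of distinct depths that can separate the data without its shallowest member.

Case 2 includes the model $f_n=y_n(\beta^\top x_n+b^2)$, of degrees 1 and 2, which Nacson et al. use for the SVM with unregularized bias. Here $\mathcal W\neq\emptyset$ because the feasible $\beta$ form a closed set. Indeed, they form a projection of the polyhedron $\{(\beta,t):t\ge0,\ y_n(\beta^\top x_n+t)\ge1\ \forall n\}$.

### 3.2 Set Convergence Can Fail

The limit problem does not penalize the deeper blocks, so they can escape to infinity. Appendices B and C of Nacson et al. use the assertion that feasible points at a fixed distance from $\mathcal W$ are suboptimal by a fixed amount. This is valid on bounded sets, but the boundedness claimed in their Appendix B can fail.

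Both examples below have $\mathcal F\neq\emptyset$, and this implies all the hypotheses of their theorem. First, $\gamma\to\infty$, and the minimal loss is at most $Ne^{-\gamma}\to0$. Second, for large $\rho$, the loss minimizers and margin maximizers have positive outputs. Applying $D_t$ with $t$ slightly above 1 then strictly improves them within any larger ball, which gives both monotonicity conditions.

**Example 1: no solution to approach.** Take blocks $a$ and $(b,c)$, of degrees 1 and 2, and let
$$f_1=a-c^2,\qquad f_2=bc.$$
Feasibility forces $c\ne0$, and so $a>1$. The point $(1+\epsilon^2,1/\epsilon,\epsilon)$ is feasible for every $\epsilon>0$. Thus $m=1$ and $\mathcal W=\emptyset$, so (S) fails.

**Example 2: solutions exist but are not approached.** Take blocks $a$, $s$ and $(b,c)$, of degrees 1, 2 and 4, and let
$$f_1=a-c^4,\qquad f_2=s^2+b^3c.$$
Here $m=1$ and $\mathcal W=\{a=1,\ c=0,\ |s|\ge1\}$.

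Let $u=(a,s,b,c)$ minimize the loss on the ball of radius $\rho$. Since $a\ge q(u)>0$, Theorem 1 gives $a/\gamma\to1$. Fix $\epsilon\in(0,1)$ and put
$$u'=\big(a+2\epsilon,\ 0,\ (2a/\epsilon)^{1/3},\ \epsilon\big).$$
Then $f_1(u')\ge a+\epsilon$ and $f_2(u')=2a$. For large $\rho$, therefore,
$$\mathcal L(u')\le e^{-a}(e^{-\epsilon}+e^{-a})<e^{-a}\le\mathcal L(u).$$
So $u'$ lies outside the ball, and $\|u\|^2<\|u'\|^2$ yields
$$s^2<4\epsilon a+5\epsilon^2+(2a/\epsilon)^{2/3}.$$
Hence $\limsup s^2/\gamma\le4\epsilon$. As $\epsilon$ was arbitrary, $w_2=s/\sqrt\gamma\to0$. It follows that $\liminf\operatorname{dist}(w,\mathcal W)\ge1$ for every choice of minimizers.

**Remark:** If $\mathcal W$ is bounded, or if $w^*$ in the original statement is read as one fixed vector, that statement itself forces $w$ to stay bounded. In these cases the boundedness hypothesis in Theorem 1 is necessary.

## 4 Homogeneous Models

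When $K=1$, the limit $\|w\|\to m$ already bounds the path, so (S) always holds.

The *lexicographic max-margin set* consists of the points of the unit ball whose outputs, sorted in increasing order, are lexicographically largest. Theorem 4 of Nacson et al. states that this set contains every limit point of $\theta(\rho)$. The next example refutes that statement. Its idea comes from Theorem 6 of Abernethy et al. (2024): a small sacrifice in one output buys a larger gain elsewhere.

**Example 3: a limit that is not lexicographic.** On $\mathbb R^2$, let $g(x,y)=\max\{0,\min\{x,y\}\}$ and
$$f_1=|x|-g,\qquad f_2=|x|+2g,\qquad f_3=3|x|-x.$$
These functions are continuous and 1-homogeneous. On the unit ball $q\le|x|\le1$, and $q=1$ exactly at $(\pm1,0)$. The outputs are $(1,1,2)$ at $(1,0)$ and $(1,1,4)$ at $(-1,0)$. The lexicographic set is therefore $\{(-1,0)\}$.

On the ball of radius $\rho$, every point with $x\le0$ has $g=0$, and so has loss at least $2e^{-\rho}$. At $y=\log\frac43$ and $x=\sqrt{\rho^2-y^2}=\rho-o(1)$, the loss is
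$$e^{-x}\left(\tfrac43+\tfrac9{16}+e^{-x}\right)=\left(\tfrac{91}{48}+o(1)\right)e^{-\rho}<2e^{-\rho}$$
for large $\rho$. Thus all minimizers eventually have $x>0$. Limit points of $\theta(\rho)$ exist by compactness, and none equals $(-1,0)$.

## 5 Summary

The depth-sensitive bias of the constrained path follows from the single chain of inequalities (2). Separability alone gives asymptotic optimality and places every limit point in $\mathcal W$. Vanishing distance to $\mathcal W$ is false in general, but it holds for bounded rescaled paths and in both cases of Corollary 2. The same comparison shows that all unnecessary shallow members are discarded. Kunin et al. (2023) conjectured a similar behavior for gradient flow, which our argument does not address.

# Appendix

## A Proof of Corollary 1

For $v\in\mathcal F_j$, Lemma 1 gives
$$\gamma^{1/\alpha_k-1/\alpha_j}\|w_k\|\le\gamma^{-1/\alpha_j}\|u\|\le\gamma^{-1/\alpha_j}\|D_\gamma v\|\to\|v_j\|.$$
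This proves the bound on $\|w_k\|$, and also $\limsup\|w_j\|\le m_j$.

Let $w'$ be $w$ with its first $j-1$ blocks set to zero. Each $f_n^{(k)}$ is the restriction of $f_n$ to one block, so it is continuous. Homogeneity then gives a constant $C$ with $|f_n^{(k)}(z)|\le C\|z\|^{\alpha_k}$ for all $n$, $k$ and $z$. Hence
$$|q(w')-1|\le\frac{\log N}{\gamma}+C\sum_{k<j}\|w_k\|^{\alpha_k}\to0.\tag{3}$$
For large $\rho$, the point $\hat w=D_{1/q(w')}w'$ is therefore defined and lies in $\mathcal F_j$. It follows that $\|w_j\|\ge m_j\,q(w')^{1/\alpha_j}\to m_j$. ∎

## B Proof of Corollary 2

*Case 1.* Here $m=0$ and $\mathcal W=\mathcal F_2$. Take $w'$ and $\hat w\in\mathcal W$ from Appendix A, with $j=2$. By Corollary 1 and $\alpha_2\ge\alpha_1+1$,
$$\|w_1\|^{\alpha_1}=O(\gamma^{\alpha_1/\alpha_2-1})=O(\gamma^{-1/\alpha_2}).$$
Since $\alpha_2>1$, equation (3) gives $q(w')=1+O(\gamma^{-1/\alpha_2})$. For $k\ge2$, Corollary 1 now yields
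$$\|\hat w_k-w_k\|=O(\gamma^{-1/\alpha_2})\,\|w_k\|=O(\gamma^{-1/\alpha_k}).$$
Also $\hat w_1-w_1=-w_1\to0$. Thus $\|\hat w-w\|\to0$, which proves (S).

*Case 2.* Take $v\in\mathcal W$. Square the inequality $\|D_\gamma w\|\le\|D_\gamma v\|$ of Lemma 1, divide by $\gamma^{2/\alpha_2}$, and use the first inequality of (2). This gives
$$\|w_2\|^2\le\|v_2\|^2+m^2\,\gamma^{2/\alpha_1-2/\alpha_2}\big(1-q(w)^{2/\alpha_1}\big).$$
The last factor is $O(1/\gamma)$ by Lemma 1, so $w_2$ stays bounded. Since $\|w_1\|\to m$, the whole path stays bounded, and Theorem 1 gives (S). ∎
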